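# Minimax Rates for Contextual Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When side information predicts the costs of a linear program, a simple way to decide is to fit a regression and optimize against its predictions. Hu, Kallus and Mao proved a fast regret rate for this rule under a noise condition, a recovery condition and a star-shaped hypothesis class. We drop star shape, make recovery optional, and determine the minimax regret up to constants, jointly in the sample size, the complexity of the class and the recovery constant. For every positive noise exponent, plain least squares attains the minimax rate. That rate has two regimes, each with a necessary logarithm. When the optimal decision is almost surely unique, one of the logarithms disappears. Least squares can then be suboptimal, and we give a tuning-free estimator that closes the gap. None of the upper bounds depends on the dimension or the number of vertices of the feasible set. We also show that recovery holds automatically for compactly parametrized analytic models.

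## 1. Introduction

Travel times, asset returns and shipping costs are unknown when a plan is chosen, but they can be partly predicted from what is observed beforehand. In contextual linear optimization (CLO), a context $X\in\mathbb R^p$ is revealed, a decision $z$ is chosen from a polytope $\mathcal Z\subset\mathbb R^d$, and the cost $Y^\top z$ is paid. An optimal policy satisfies

$$\pi^*(x)\in\mathcal Z^*(x)=\arg\min_{z\in\mathcal Z}f^*(x)^\top z,\qquad f^*(x)=\mathbb E[Y\mid X=x].$$

We take $\|Y\|\le1$ and $\|z\|\le B$ on $\mathcal Z$, in the Euclidean norm. The vertex set $\mathcal Z^\angle$ has $N\ge2$ elements. A policy $\hat\pi$ learned from a sample $\mathcal D$ of $n$ independent copies of $(X,Y)$ is judged by

$$\operatorname{Regret}(\hat\pi)=\mathbb E_{\mathcal D}\mathbb E_X\big[f^*(X)^\top(\hat\pi(X)-\pi^*(X))\big].$$

Let $\mathcal F$ be a class of maps from $\mathbb R^p$ to the unit ball of $\mathbb R^d$. Each $f\in\mathcal F$ induces a policy $\pi_f$, which picks a vertex minimizing $f(x)^\top z$ under a fixed tie-breaking order. **Estimate-then-optimize (ETO)** uses $\hat\pi^{\rm ETO}=\pi_{\hat f}$, where $\hat f$ minimizes $\frac1n\sum_i\|Y_i-f(X_i)\|^2$ over $\mathcal F$. **Induced empirical risk minimization (IERM)** minimizes $\frac1n\sum_iY_i^\top\pi_f(X_i)$ instead.

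The main result of Hu, Kallus and Mao (2022), henceforth HKM, is their Corollary 4:

$$\operatorname{Regret}(\hat\pi^{\rm ETO})\le C(\alpha,\gamma)\,B\,\kappa^{1+\alpha}\Big(\frac{\nu\log(nd+1)}{n}\Big)^{\frac{1+\alpha}{2}}.\tag{1}$$

Here $\nu$ measures the complexity of $\mathcal F$, the pair $(\alpha,\gamma)$ limits near-degeneracy, and $\kappa$ converts mean squared error into pointwise error (Assumptions 1–3 below). The bound requires $\kappa<\infty$ and that $\mathcal F$ be star shaped at $f^*$. No lower bound accompanies it.

We replace (1) by the exact minimax rate. Define

$$R_\kappa=\Big(\frac{\kappa\nu\log(e\kappa)}{n}\Big)^{\frac{1+\alpha}{2}},\qquad R_{\log}=\Big(\frac{\nu\log(en/\nu)}{n}\Big)^{\frac{1+\alpha}{2+\alpha}},\qquad R_0=\Big(\frac{\nu}{n}\Big)^{\frac{1+\alpha}{2+\alpha}},$$

where $\kappa=\infty$ stands for no recovery assumption. Call an instance *tie-free* if $\mathcal Z^*(X)$ is almost surely a single point. Our main finding is the following.

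> *For $\alpha>0$ the minimax regret is of order $\min\{R_\kappa,R_{\log}\}$, and least-squares ETO attains it without star shape. Over tie-free instances the minimax regret is of order $\min\{R_\kappa,R_0\}$.*

The table compares the rates. We prove a matching lower bound for every entry of its last column.

| Setting | Upper bound of HKM | Minimax rate |
|---|---|---|
| No noise condition | $\sqrt{\nu\log(nd+1)/n}$ (ETO), $\sqrt{\nu\log(N+1)/n}$ (IERM) | $\sqrt{\nu/n}$ |
| Noise condition | as in the first row | $R_{\log}$ |
| Noise condition, tie-free | $(\nu\log(N+1)\log(n+1)/n)^{\frac{1+\alpha}{2+\alpha}}$ (IERM) | $R_0$ |
| Noise condition, recovery | (1) | $\min\{R_\kappa,R_{\log}\}$ |
| Noise condition, recovery, tie-free | the better of the two preceding rows | $\min\{R_\kappa,R_0\}$ |

Part of the gap between (1) and $R_\kappa$ is slack, since HKM's own argument yields $\kappa^{(1+\alpha)/2}$ in place of $\kappa^{1+\alpha}$. In that regime our contribution is to replace $\log(nd+1)$ by $\log(e\kappa)$, to remove star shape, and to prove that every remaining factor is necessary.

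### 1.1. Background and Relevant Literature

**Contextual linear optimization.** Elmachtoub and Grigas (2022) introduced a convex surrogate for IERM, and El Balghiti et al. (2023) proved generalization bounds for the decision loss. After HKM, Elmachtoub et al. (2023) compared separated and integrated methods asymptotically in parametric models. Hu et al. (2024) extended the fast IERM rate to misspecified classes and partial feedback. Wan and Liu (2026) analyzed a solver-free training method under HKM's complexity and star-shape assumptions. We know of no earlier matching bounds for the model behind (1).

**Classification.** We pass from least-squares error to regret by the comparison argument of Audibert and Tsybakov (2007). For binary VC classes, Massart and Nédélec (2006) left a logarithmic gap under Tsybakov noise. Hanneke, Wang and Xu (2026) closed it with an algorithm that isolates regions of different noise levels. Their result gives the rate $R_0$ for binary classification, and we borrow their idea of summing local complexities over dyadic noise levels. Our estimator handles vector costs and any polytope, and it never constructs these regions.

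**Regression and testing.** Local envelopes are known to sharpen logarithms for real-valued classes (Giné and Koltchinskii 2006, Han and Wellner 2018). To use them for vector-valued classes with no loss in $d$, we combine the packing bound of Haussler (1995) with the random-hyperplane identity used by Goemans and Williamson (1995). The min–max form of our estimator follows Baraud, Birgé and Sart (2017) and Baraud (2021). Our lower bounds use the second-moment method for mixtures (Ingster and Suslina 2003).

### 1.2. A Simple Example

Least squares can be misled by noise at contexts where the decision is never in doubt. Let $\mathcal Z=[-1,1]$, $t=(\log n/(10n))^{1/(2+\alpha)}$ and $q=t^\alpha/2$. With probability $q$, let $(X,Y)=(-1,t)$. Otherwise let $X$ be uniform on $[0,1]$ and let $Y\in\{0,1\}$ be an independent fair bit. The class consists of $f^*$ and, for each closed interval $I\subset[0,1]$, the function

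$$f_I(-1)=-t,\qquad f_I=\tfrac12(1+\mathbf 1_I)\ \text{ on }[0,1].$$

This instance is tie-free and satisfies Assumptions 1 and 2 with $\nu=3$ and $\gamma=1$.

Order the observations in $[0,1]$ by context. The longest run of ones has length $(1+o_P(1))\log_2n$ (Erdős and Rényi 1970). Placing $I$ on this run lowers the sum of squares by $(1+o_P(1))\frac14\log_2n$, which is about $0.36\log n$. The wrong value at $x=-1$ raises it by only $(1+o_P(1))\,4t^2nq=(0.2+o_P(1))\log n$. So with probability tending to one, least squares selects some $f_I$, and

$$\operatorname{Regret}(\hat\pi^{\rm ETO})=(1-o(1))\Big(\frac{\log n}{10n}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$

The estimator introduced next avoids this logarithm by giving more weight to contexts where the decision is close.

## 2. Slow (Noise-Independent) Rates

We use HKM's measure of complexity.

**Definition 1.** The VC-linear-subgraph dimension of $\mathcal F$ is the VC dimension of the family of sets $\{(x,\beta,t):\beta^\top f(x)\le t\}$, $f\in\mathcal F$.

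**Assumption 1 (Hypothesis class).** The class $\mathcal F$ contains $f^*$, and its VC-linear-subgraph dimension is at most $\nu$, where $1\le\nu\le n$.

For measurability, we suppose that every member of $\mathcal F$ is the pointwise limit of a sequence from one countable subclass. Estimators are measurable, and $\hat f$ and the estimator below need only minimize their criteria to within $1/n$. The letters $C,c$ denote positive constants that may change between occurrences and depend only on their displayed arguments.

For $a\in\mathbb R^d$, let $\operatorname{gap}(a)$ be the second smallest minus the smallest of the numbers $a^\top z$, $z\in\mathcal Z^\angle$, counted with multiplicity. Put

$$\mu(a)=\frac1n+\frac{\operatorname{gap}(a)}{2B},\qquad \psi(a,a')=\frac{a-a'}{\max\{\|a-a'\|,\ \min(\mu(a),\mu(a'))\}}.$$

Thus $\psi$ measures a disagreement in units of the smaller predicted gap and clips it at length one. The evidence for $f$ against $g$ is

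$$T(f,g)=\frac1n\sum_{i=1}^n\Big(Y_i-\frac{f(X_i)+g(X_i)}2\Big)^{\!\top}\psi\big(f(X_i),g(X_i)\big).$$

The **clipped tournament (CT)** policy is

$$\hat\pi^{\rm CT}=\pi_{\tilde f},\qquad \tilde f\in\arg\min_{g\in\mathcal F}\ \sup_{f\in\mathcal F}T(f,g).$$

It has no tuning parameter. With $a-a'$ in place of $\psi(a,a')$, the same rule would be least squares.

**Theorem 1.** Under Assumption 1,

$$\operatorname{Regret}(\hat\pi^{\rm CT})\le CB\sqrt{\nu/n}.$$

This removes the logarithms in both of HKM's slow rates (their Corollaries 1 and 2). Theorem 5 with $\alpha=0$ shows that the rate is optimal. Section 1.2 with $\alpha=0$ shows that least squares does not attain it.

## 3. Fast (Noise-Dependent) Rates

Let $\Delta(x)$ be the smallest excess cost, under $f^*(x)$, of a suboptimal vertex. Set $\Delta(x)=0$ if every vertex is optimal. For a vector-valued function $h$, write $\|h\|_2^2=\mathbb E\|h(X)\|^2$. The next two assumptions are HKM's, except that we allow $\kappa=\infty$.

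**Assumption 2 (Noise condition).** There are $\alpha\ge0$ and $\gamma>0$ with $\mathbb P(0<\Delta(X)\le\delta)\le(\gamma\delta/B)^\alpha$ for all $\delta>0$.

**Assumption 3 (Recovery).** For some $\kappa\in[1,\infty]$, each $f\in\mathcal F$ satisfies $\|f(X)-f^*(X)\|^2\le\kappa\|f-f^*\|_2^2$ almost surely. The value $\kappa=\infty$ imposes no restriction.

### 3.1. Fast Rates for ETO

We first sharpen HKM's guarantee for vector-valued least squares (their Theorem 5).

**Theorem 2.** Suppose Assumptions 1 and 3 hold, and let $\Lambda=\log(e\min\{\kappa,n/\nu\})$. For every $\delta\ge C\sqrt{\nu\Lambda/n}$,

$$\mathbb P\big(\|\hat f-f^*\|_2\ge\delta\big)\le e^{-cn\delta^2}.$$

**Theorem 3.** Under Assumptions 1–3,

$$\operatorname{Regret}(\hat\pi^{\rm ETO})\le C(\alpha,\gamma)\,B\,\min\{R_\kappa,R_{\log}\}.$$

For fixed $\kappa<\infty$ the rate is $(\nu/n)^{(1+\alpha)/2}$, with no logarithm. HKM removed the logarithm from (1) for linear classes. They also note that star shape can be arranged by enlarging $\mathcal F$. That changes the estimator and requires recovery for the enlarged class, whereas Theorem 3 applies to $\mathcal F$ itself.

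### 3.2. Fast Rates for the Clipped Tournament

**Theorem 4.** Suppose Assumptions 1 and 2 hold and the instance is tie-free. Then

$$\operatorname{Regret}(\hat\pi^{\rm CT})\le C(\alpha,\gamma)\,B\,R_0.$$

These are the hypotheses of HKM's fast rate for IERM (their Corollary 3). That bound is larger by the factor $(\log(N+1)\log(n+1))^{(1+\alpha)/(2+\alpha)}$. Since $\log N$ can be of order $d$, the gain can be polynomial in the dimension.

### 3.3. Matching Lower Bounds

Let $z_+,z_-$ be vertices realizing the diameter $D$ of $\mathcal Z$, and put $v=(z_+-z_-)/D$. They are the unique maximizer and minimizer of $v^\top z$ on $\mathcal Z$. Hence

$$\rho=\min\{\operatorname{gap}(v),\operatorname{gap}(-v)\}>0.$$

For the interval $[-1,1]$ and for probability simplices of any dimension, $B$, $D$ and $\rho$ are all of order one.

**Theorem 5.** Fix any polytope $\mathcal Z$, and any $\alpha\ge0$, $\gamma\ge2B/\rho$, $66\le\nu\le n$ and $\kappa\in[32,\infty]$.

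1. There is a class $\mathcal F$ such that every algorithm has regret at least $c(\alpha)D\min\{R_\kappa,R_0\}$ on some tie-free instance satisfying Assumptions 1–3.
2. If $\alpha>0$, there is a class $\mathcal F$ such that every algorithm has regret at least $c(\alpha)D\min\{R_\kappa,R_{\log}\}$ on some instance satisfying Assumptions 1–3.

The algorithm may randomize, may know the law of $X$, and may output any $\mathcal Z$-valued policy.

Define the minimax regret as $\sup_{\mathcal F}\inf_{\hat\pi}\sup_{\mathbb P}\operatorname{Regret}(\hat\pi)$, over classes and distributions satisfying Assumptions 1–3. Theorems 1, 3, 4 and 5 together determine it.

**Corollary 1.** In the range of Theorem 5, up to factors depending only on $\alpha$, $\gamma$ and $B/D$, the minimax regret is

- $B\min\{R_\kappa,R_{\log}\}$ if $\alpha>0$ and ties are allowed;
- $B\min\{R_\kappa,R_0\}$ if $\alpha=0$ or instances are restricted to be tie-free.

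The same construction separates ETO from IERM within one model. HKM's lower bound (their Theorem 7) imposes no recovery condition, so it does not compare the two methods on the instances covered by (1).

**Theorem 6.** Let $\mathcal Z,\alpha,\gamma,\nu,n$ be as in Theorem 5, and let IERM break ties by a fixed order on policies. There are a class and a tie-free instance satisfying Assumptions 1–3 with $\kappa=32$ for which

$$\operatorname{Regret}(\hat\pi^{\rm IERM})\ge c(\alpha)D\Big(\frac\nu n\Big)^{\frac{1+\alpha}{2+\alpha}},\qquad \operatorname{Regret}(\hat\pi^{\rm ETO})\le C(\alpha,\gamma)B\Big(\frac\nu n\Big)^{\frac{1+\alpha}{2}}.$$

### 3.4. Fast Rates for Analytic Models

HKM verify recovery for linear models and for trees with splits on a grid. Without star shape, a much larger family becomes available.

**Theorem 7.** Let $\Theta$ and $\mathcal X$ be compact boxes, and let $X$ have any distribution on $\mathcal X$. Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $(\theta,x)\mapsto f_\theta(x)$ extends real-analytically to a neighborhood of $\Theta\times\mathcal X$ and we set $f_\theta=0$ off $\mathcal X$. If $f^*\in\mathcal F$, then Assumptions 1 and 3 hold for all large $n$, with finite $\nu$ and $\kappa$ that do not depend on $n$ or $f^*$. Consequently, under Assumption 2,

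$$\operatorname{Regret}(\hat\pi^{\rm ETO})=O\big(n^{-(1+\alpha)/2}\big).$$

This covers neural networks of any fixed architecture with bounded weights and analytic activations such as $\tanh$. Neither identifiability nor a nonsingular information matrix is needed. The constant depends on the class and on the law of $X$. Using finitely generated ideals to handle non-identifiable models is an idea from singular learning theory (Watanabe 2009).

## 4. Considerations for Choosing Among the Approaches

**Regret rates.** Over tie-free instances, recovery improves the minimax rate when $\kappa\log(e\kappa)$ is of smaller order than $(n/\nu)^{\alpha/(2+\alpha)}$. Least squares is optimal below this threshold and the clipped tournament is optimal above it. We have not found one tuning-free rule that is optimal on both sides.

**Ties.** A context at which all decisions are optimal contributes no regret. Such contexts still make learning harder, because they hide the contexts at which the decision matters. For $\alpha>0$ this raises $R_0$ to $R_{\log}$, and least squares is then optimal throughout.

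**Specification.** All results assume $f^*\in\mathcal F$. The lower bounds concern the worst class of a given dimension, and their instances depend on $n$. Particular classes, including star-shaped ones, may allow smaller regret.

**Computational tractability.** The clipped tournament is a nonconvex min–max problem, and we make no claim that it can be solved efficiently. Theorem 3 requires no change to least squares.

## 5. Concluding Remarks

We have determined the minimax regret of well-specified CLO in terms of complexity, noise and recovery, including its logarithmic factors. For $\alpha>0$, HKM's comparison between two methods becomes a statement about all methods: none improves on least-squares ETO by more than a constant in the worst case. Excluding ties leaves room for a logarithmic improvement, which the clipped tournament achieves. An efficient version of that estimator would be a useful next step.

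## Appendix A. Proofs

### A.1. Preliminaries and Definitions

Write $P$ and $P_n$ for population and sample averages, and $[k]=\{1,\dots,k\}$. Let $h_f=f-f^*$ and $r_f(x)=f^*(x)^\top(\pi_f(x)-\pi^*(x))$. Since $\pi_f(x)$ is a vertex that is optimal for $f(x)$,

$$r_f\le h_f^\top(\pi^*-\pi_f)\le2B\|h_f\|,\qquad r_f>0\ \Longrightarrow\ 0<\Delta\le r_f.\tag{2}$$

We twice use the following consequence of the triangle inequality. If $M,M'>0$ and $\|a'\|\le M'$, then

$$\Big\|\frac aM-\frac{a'}{M'}\Big\|\le\frac{\|a-a'\|+|M-M'|}{M}.\tag{3}$$

We rely on three published results.

**(F1)** (Haussler 1995, Corollary 1.) Let $0<\epsilon\le1$. A family of events of VC dimension at most $\nu$, whose pairwise symmetric differences have probability at least $\epsilon$, has at most $e(\nu+1)(2e/\epsilon)^\nu$ members.

**(F2)** (Chernozhukov et al. 2014, Corollary 5.1.) Let $\mathcal G$ be a pointwise measurable class with envelope $F\le1$. Suppose its $L_2(Q)$ covering numbers at radius $\epsilon\|F\|_{L_2(Q)}$ are at most $(A_0/\epsilon)^V$ for all finitely supported $Q$ and $0<\epsilon\le1$, where $A_0\ge e$ and $V\ge1$. If $\sup_gPg^2\le\delta^2\le PF^2$ and $\lambda=\log(A_0\|F\|_{L_2(P)}/\delta)$, then $Z=\sup_g|(P_n-P)g|$ satisfies

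$$\mathbb EZ\le C\big(\delta\sqrt{V\lambda/n}+V\lambda/n\big).$$

**(F3)** (Bousquet 2002.) In the same setting, $Z\le2\mathbb EZ+C(\delta\sqrt{u/n}+u/n)$ with probability at least $1-e^{-u}$.

The first lemma is the reason that $d$ and $N$ never appear. For a measurable $\sigma:\mathbb R^p\to(0,\infty)$, define the clipped error

$$u_{f,\sigma}(x)=\frac{h_f(x)}{\max\{\|h_f(x)\|,\sigma(x)\}}.$$

**Lemma 1.** Suppose Assumption 1 holds. For every $\sigma$, every finitely supported $Q$ and $0<\epsilon\le1$, the class $\mathcal F$ can be partitioned into at most $(C/\epsilon)^{2\nu}$ parts such that, within each part, the functions $u_{f,\sigma}$ are at $L_2(Q)$ distance at most $\epsilon$ from one another.

*Proof.* Draw $x\sim Q$ and an independent standard Gaussian vector $(\beta,\xi)\in\mathbb R^{d+1}$. The events

$$E_f=\{\beta^\top f(x)\le\beta^\top f^*(x)-\xi\sigma(x)\}=\{\beta^\top h_f(x)+\xi\sigma(x)\le0\}$$

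have VC dimension at most $\nu$, because the threshold does not depend on $f$. Given $x$, rotation invariance shows that $E_f\triangle E_g$ has probability $\vartheta/\pi$, where $\vartheta$ is the angle between $(h_f(x),\sigma(x))$ and $(h_g(x),\sigma(x))$.

The map $(a,s)\mapsto a/\max\{\|a\|,s\}$ is invariant under positive scaling. On unit vectors with $s\ge0$, its denominator is 1-Lipschitz and at least $1/\sqrt2$. By (3), the map is $2\sqrt2$-Lipschitz there. Hence

$$\|u_{f,\sigma}(x)-u_{g,\sigma}(x)\|\le2\sqrt2\,\vartheta\le9\,\mathbb P(E_f\triangle E_g\mid x).$$

The left side is also at most 2, so $\|u_{f,\sigma}-u_{g,\sigma}\|_{L_2(Q)}^2\le18\,\mathbb P(E_f\triangle E_g)$. By (F1), an $\epsilon/2$-separated family has at most $e(\nu+1)(144e/\epsilon^2)^\nu$ members. Take a maximal such family and assign each $f$ to a nearest member. ∎

Call a pointwise measurable class $\mathcal G$ of real functions of $(x,y)$ *regular* if it contains $0$, is bounded by 1, and has $L_2(Q)$ covering numbers at most $(C/\epsilon)^{4\nu}$ for all finitely supported $Q$ and $0<\epsilon\le1$.

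**Lemma 2.** Let $\mathcal G$ be regular and let $A$ be a set of contexts with $P(A)\le a$.

(i) Put $Z_\delta=\sup\{|(P_n-P)(g\mathbf 1_A)|:P(g^2\mathbf 1_A)<\delta^2\}$ and $\lambda_\delta=\log(e+a/\delta^2)$. With probability at least $1-e^{-u}$,

$$Z_\delta\le C\Big(\delta\sqrt{\frac{\nu\lambda_\delta+u}{n}}+\frac{\nu\lambda_\delta+u}{n}\Big).$$

(ii) For $0<s\le1$,

$$\mathbb E\sup_{g\in\mathcal G}\big\{(P_n-P)(g\mathbf 1_A)-sP(g^2\mathbf 1_A)\big\}\le\frac{C\nu}{ns}\log\Big(e+\frac{nas^2}{\nu}\Big).$$

*Proof.* We may assume $P(A)>0$. An $\epsilon$-cover under $Q(\cdot\mid A)$ gives an $\epsilon\sqrt{Q(A)}$-cover of $\{g\mathbf 1_A\}$ under $Q$. So (F2) applies with envelope $\mathbf 1_A$ and radius $\min\{\delta,\sqrt{P(A)}\}$. Combining it with (F3) proves (i).

For (ii), let $\lambda=\log(e+nas^2/\nu)$, $\delta_0^2=\nu\lambda/(ns^2)$ and $\delta_j=2^j\delta_0$. Then $\lambda_{\delta_j}\le\lambda$, and integrating (i) gives $(\mathbb EZ_{\delta_j}^3)^{1/3}\le C2^js\delta_0^2$. The supremum in (ii) is at most

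$$Z_{\delta_0}+\sum_{j\ge1}\big(Z_{\delta_j}-s\delta_{j-1}^2\big)_+.$$

Since $(z-b)_+\le z^3/b^2$ for $z\ge0$ and $b>0$, its expectation is at most $Cs\delta_0^2\sum_{j\ge0}8^j/16^j\le C\nu\lambda/(ns)$. ∎

### A.2. Slow and Fast Rates for the Clipped Tournament

Set $\sigma(x)=\mu(f^*(x))\in(0,2]$ and

$$\psi_f=\psi(f,f^*),\qquad w_f=h_f^\top\psi_f\ge0,\qquad G_f(x,y)=\Big(y-\frac{f(x)+f^*(x)}2\Big)^{\!\top}\psi_f(x).$$

Then $T(f,f^*)=P_nG_f$, $PG_f=-Pw_f/2$, and $|G_f|\le2\|\psi_f\|\le2$.

**Lemma 3.** The class $\{G_f/2:f\in\mathcal F\}$ is regular. Moreover, pointwise,

$$w_f\ge\frac\sigma2\Big(\frac{G_f}2\Big)^2,\qquad r_f\le2B\Big(w_f+\frac1n\Big).$$

*Proof.* Each order statistic of $(a^\top z)_{z\in\mathcal Z^\angle}$ is $B$-Lipschitz in $a$, so $\mu$ is 1-Lipschitz. Fix $x$ and define, for $\|u\|\le1$,

$$M(u)=\max\big\{\|u\|,\ \min(\mu(f^*+\sigma u)/\sigma,\,1)\big\}.$$

This function is 1-Lipschitz, and $M(u)\ge\max\{\|u\|,1-\|u\|\}\ge1/2$.

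We claim that $\psi_f=u_{f,\sigma}/M(u_{f,\sigma})$. If $\|h_f\|\le\sigma$, this follows from $h_f=\sigma u_{f,\sigma}$. Otherwise both sides equal $h_f/\|h_f\|$. By (3), $\|\psi_f-\psi_g\|\le4\|u_{f,\sigma}-u_{g,\sigma}\|$. For the constant clipping level 2 we have $u_{f,2}=h_f/2$, so

$$|G_f-G_g|\le\|u_{f,2}-u_{g,2}\|+8\|u_{f,\sigma}-u_{g,\sigma}\|.$$

Intersecting the two partitions supplied by Lemma 1 gives the covering bound. Pointwise measurability follows from the continuity of $\psi$.

The denominator of $\psi_f$ is at least $\max\{\|h_f\|,\sigma-\|h_f\|\}\ge\sigma/2$. Since $w_f$ equals this denominator times $\|\psi_f\|^2$, the first inequality follows.

If $r_f>0$, then (2) gives $\operatorname{gap}(f^*)\le r_f\le2B\|h_f\|$, so $\sigma\le\|h_f\|+1/n$. The denominator is then at most $\|h_f\|+1/n$, and

$$w_f\ge\frac{\|h_f\|^2}{\|h_f\|+1/n}\ge\|h_f\|-\frac1n.$$

Together with (2), this proves the second inequality. ∎

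*Proof of Theorem 1.* Let

$$V=\sup_f\{P_nG_f+Pw_f/4\}=\sup_f\{(P_n-P)G_f-Pw_f/4\}.$$

The statistic $T$ is antisymmetric and $f^*\in\mathcal F$. Therefore

$$-P_nG_{\tilde f}=T(f^*,\tilde f)\le\sup_fT(f,\tilde f)\le\sup_fT(f,f^*)+\frac1n\le V+\frac1n.$$

It follows that $Pw_{\tilde f}/4\le V-P_nG_{\tilde f}\le2V+1/n$. By Lemma 3,

$$\operatorname{Regret}(\hat\pi^{\rm CT})\le2B\,(8\,\mathbb EV+5/n).\tag{4}$$

Lemma 2(i) with $A=\mathbb R^p$, $a=1$ and $\delta=2$ gives $\mathbb EV\le C\sqrt{\nu/n}$. ∎

*Proof of Theorem 4.* Let $s_0=(\nu/n)^{1/(2+\alpha)}$ and $s_j=2^js_0$. Partition the contexts into

$$A_0=\{\sigma\le s_0\},\qquad A_j=\{s_{j-1}<\sigma\le s_j\}\quad(j\ge1).$$

Only sets with $s_j<4$ can be nonempty. In a tie-free instance, $\operatorname{gap}(f^*(X))=\Delta(X)>0$ almost surely. Hence $P(A_j)\le a_j:=(2\gamma s_j)^\alpha$. We have $V\le\sum_jV_j$, where

$$V_j=\sup_f\big\{(P_n-P)(G_f\mathbf 1_{A_j})-P(w_f\mathbf 1_{A_j})/4\big\}.$$

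For $j=0$, drop the negative term and apply Lemma 2(i) with $\delta^2=2a_0$:

$$\mathbb EV_0\le C\big(\sqrt{a_0\nu/n}+\nu/n\big)\le C(\alpha,\gamma)s_0^{1+\alpha}.$$

For $j\ge1$, Lemma 3 gives $w_f/4\ge(s_j/16)(G_f/2)^2$ on $A_j$. Apply Lemma 2(ii) with $s=s_j/32$:

$$\mathbb EV_j\le\frac{C\nu}{ns_j}\log\Big(e+\frac{na_js_j^2}{\nu}\Big)=Cs_0^{1+\alpha}\,2^{-j}\log\big(e+(2\gamma)^\alpha2^{j(2+\alpha)}\big).$$

These bounds sum to at most $C(\alpha,\gamma)s_0^{1+\alpha}=C(\alpha,\gamma)R_0$. Since $1/n\le R_0$, (4) completes the proof. ∎

### A.3. Fast Rates for ETO

*Proof of Theorem 2.* Discard a null set of contexts off which Assumption 3 holds for the whole countable subclass. By dominated convergence it then holds there for all of $\mathcal F$.

Let $g_f=\|y-f^*(x)\|^2-\|y-f(x)\|^2$. Then

$$Pg_f=-\|h_f\|_2^2,\qquad|g_f-g_{f'}|\le4\|f-f'\|,\qquad P_ng_{\hat f}\ge-1/n.$$

Fix $\delta\ge C_0\sqrt{\nu\Lambda/n}$, where $C_0\ge3$, and let $\sigma=\min\{2,\sqrt\kappa\,\delta\}$. If $\|h_f\|_2<\delta$, then $\|h_f(x)\|\le\sigma$, so $h_f=\sigma u_{f,\sigma}$. By Lemma 1, the class $\{g_f/(4\sigma):\|h_f\|_2<\delta\}$ is regular. Its second moments are below $\delta^2/\sigma^2$, and

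$$\log(e+\sigma^2/\delta^2)\le\log\big(e+\min\{\kappa,4n/\nu\}\big)\le C\Lambda.$$

By Lemma 2(i) and $\sigma\le2$, with probability at least $1-e^{-u}$,

$$W_\delta:=\sup_{\|h_f\|_2<\delta}|(P_n-P)g_f|\le C\Big(\delta\sqrt{\frac{\nu\Lambda+u}n}+\frac{\nu\Lambda+u}n\Big).$$

Take $u=cn\delta^2$ with $c$ small, and then take $C_0$ large. This ensures $cn\delta^2\ge1$ and $\mathbb P(W_\delta>\delta^2/8)\le e^{-cn\delta^2}$.

If $\delta/2\le\|h_{\hat f}\|_2<\delta$, then $W_\delta\ge\delta^2/4-1/n>\delta^2/8$. Applying this at the radii $2^j\delta$, $j\ge1$, gives

$$\mathbb P(\|h_{\hat f}\|_2\ge\delta)\le\sum_{j\ge1}e^{-c4^jn\delta^2}\le e^{-cn\delta^2}.\qquad∎$$

*Proof of Theorem 3.* By (2) and Assumption 2, for every $f$ and $s>0$,

$$Pr_f\le2Bs(2\gamma s)^\alpha+2B\,P\big(\|h_f\|\mathbf 1\{\|h_f\|>s\}\big).$$

If $\|h_f\|_2=0$, then $Pr_f=0$. Otherwise we make two choices of $s$. For $s=\sqrt\kappa\|h_f\|_2$ with $\kappa<\infty$, the last term vanishes. For $s=\|h_f\|_2^{2/(2+\alpha)}$, it is at most $2B\|h_f\|_2^2/s$. Thus

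$$Pr_f\le C(\alpha,\gamma)B\min\Big\{\big(\kappa\|h_f\|_2^2\big)^{\frac{1+\alpha}2},\ \big(\|h_f\|_2^2\big)^{\frac{1+\alpha}{2+\alpha}}\Big\}.$$

Theorem 2 gives $\mathbb E\|h_{\hat f}\|_2^{2b}\le C(b)(\nu\Lambda/n)^b$ for every $b>0$. Use $\Lambda\le\log(e\kappa)$ in the first term and $\Lambda\le\log(en/\nu)$ in the second. ∎

### A.4. Lower Bounds

One construction yields Theorems 5 and 6. It has *decision contexts*, where an unknown sign determines the optimal vertex, and *auxiliary contexts*, where an error-correcting code enforces recovery. Both signals sit at hidden locations, which produces the two logarithms.

**Proposition 1.** Let $\gamma\ge2B/\rho$, $0<t\le1/2$, $q=t^\alpha/2$ and $\epsilon_0=1/528$. Let $k\ge1$ and $m\ge2$ be integers, and let $\ell\le\min\{m,t^{-\alpha}\}$ be 1 or a prime. There are a finite class $\mathcal F$ and a finite family of instances satisfying Assumptions 1–3, with dimension at most $66k$ and $\kappa=16m$, that have the following properties.

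(i) Suppose that

$$\text{(a)}\quad nqt^2\le\epsilon_0k\log(e\ell),\qquad\qquad\text{(b)}\quad2nt^2\le\epsilon_0km\log m.$$

Then every algorithm has regret at least $Dqt/4$ on one of the instances.

(ii) If $\ell=1$, the instances are tie-free, and (a) alone implies the same lower bound for IERM.

*Proof.* **Step 1: the parameters.** A *line* in $\mathbb Z_\ell^2$ is a set $\{(y_1,y_2):y_2=ay_1+a'\}$ with $a,a'\in\mathbb Z_\ell$. There are $\ell^2$ lines. Each has $\ell$ points, each point lies on $\ell$ lines, and two distinct lines share at most one point.

Let $\Omega$ be the set of triples $\omega=(S,L,\iota)$, where $S\in\{\pm1\}^k$, $L=(L_1,\dots,L_k)$ is a tuple of lines, and $\iota\in[m^k]$. Then $|\Omega|=2^k\ell^{2k}m^k\le m^{4k}$.

Draw $S$ and $U\in(\mathbb Z_\ell^2)^k$ independently and uniformly. Given these, independently draw each $L_b$ uniformly among the lines through $U_b$, and draw $\iota$ uniformly. Then $\omega$ is uniform on $\Omega$, and given $\omega$ the point $U_b$ is uniform on $L_b$. Let $\omega'=(S,L',\iota')$ be a conditionally independent copy of $\omega$ given $(S,U)$. Note that $\mathbb P(\omega=\omega')\le m^{-k}$.

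**Step 2: the code.** Put $K=64k$. For a map $J:\Omega\to[m]^K$, let $\operatorname{ov}(\omega_1,\omega_2)$ count the coordinates at which $J(\omega_1)$ and $J(\omega_2)$ agree. We claim that some $J$ satisfies

$$\operatorname{ov}(\omega_1,\omega_2)\le3K/4\ \text{ for all }\omega_1\ne\omega_2,\qquad\quad\mathbb E\,m^{\operatorname{ov}(\omega,\omega')/64}\le e^K.\tag{5}$$

Choose all entries of $J$ independently and uniformly. For a fixed distinct pair, $m^{\operatorname{ov}}$ has mean $(2-1/m)^K$. We have $2-1/m\le m^{5/8}$: this is checked directly for $m=2,3$, and $m^{5/8}>2$ for $m\ge4$. By Markov's inequality, the pair violates the first requirement with probability at most $m^{-K/8}=m^{-8k}$. There are fewer than $m^{8k}/2$ pairs, so the first requirement fails with probability below $1/2$.

Averaged over $J$, the expectation in (5) is at most $m^{-k}m^k+2^K$. So the second requirement fails with probability at most $(1+2^K)e^{-K}<1/2$. Fix a map $J$ satisfying both.

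**Step 3: the instances.** Identify the following contexts with distinct points of $\mathbb R^p$.

- The decision contexts $(b,y)\in[k]\times\mathbb Z_\ell^2$ each have mass $q/(k\ell)$. Their total mass is $q\ell\le1/2$.
- The auxiliary contexts $(i,j)\in[K]\times[m]$ share the remaining mass equally. Each has mass between $1/(2Km)$ and $1/(Km)$.

Let $f_\omega=\phi_\omega v$, where

$$\phi_\omega(b,y)=tS_b\mathbf 1\{y\in L_b\},\qquad\phi_\omega(i,j)=\tfrac12+t\mathbf 1\{j=J_i(\omega)\},$$

and $\phi_\omega=0$ elsewhere. Put $\mathcal F=\{f_\omega:\omega\in\Omega\}$. Under $\mathbb P_\omega$, let $Y=\pm v$ with conditional probabilities $(1\pm\phi_\omega(X))/2$, so that $f^*=f_\omega$.

*Dimension.* Up to complementation, a nonconstant test $\beta^\top f_\omega(x)\le t'$ has the form "$J_i(\omega)=j$" or "$S_b=s$ and $y\in L_b$". Two distinct tests with the same $i$ exclude each other, so a shattered set contains at most one for each $i$. If three distinct tests with the same $b$ can hold together, they have the same sign and three collinear points, so any two imply the third. A shattered set therefore contains at most two for each $b$. The dimension is at most $K+2k=66k$.

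*Noise.* We have $\Delta=0$ where $\phi_\omega=0$, and $\Delta\ge\rho|\phi_\omega|$ elsewhere. Thus $\mathbb P(0<\Delta\le\delta)$ is zero for $\delta<t\rho$ and at most $q$ for $\delta<\rho/2$. In all cases it is at most $(2\delta/\rho)^\alpha\le(\gamma\delta/B)^\alpha$. If $\ell=1$, then $\phi_\omega(X)\ne0$ almost surely, so the instance is tie-free.

*Recovery.* Two distinct members of $\mathcal F$ differ by at most $2t$ pointwise. By (5), they differ by $t$ on at least $K/2$ auxiliary contexts. Their squared $L_2$ distance is therefore at least $t^2/(4m)$, so $\kappa=16m$ suffices.

**Step 4: the data reveal little about the signs.** Let $\mathbb P_0$ be the instance with $\phi_0=0$ at decision contexts and $\phi_0=1/2$ at auxiliary contexts. Put $H=\sum_b|L_b\cap L_b'|/\ell$. Since $\omega$ and $\omega'$ have the same signs,

$$\mathbb E_0\Big[\frac{d\mathbb P_\omega}{d\mathbb P_0}\frac{d\mathbb P_{\omega'}}{d\mathbb P_0}\Big]=1+\mathbb E_X\frac{(\phi_\omega-\phi_0)(\phi_{\omega'}-\phi_0)}{1-\phi_0^2}\le1+\frac{qt^2}kH+\frac{2t^2}{Km}\operatorname{ov}(\omega,\omega').\tag{6}$$

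By (a) and (b), the $n$th power of this quantity is at most $(e\ell)^{\epsilon_0H}m^{\epsilon_0\operatorname{ov}/64}$.

The $k$ summands of $H$ are independent. Each equals 1 with probability $1/\ell$ and equals $1/\ell$ otherwise. Since $(e\ell)^{1/\ell}\le e$, we get $\mathbb E(e\ell)^H\le(2e)^k$.

Given $(\omega,U)$, draw $\mathcal D\sim\mathbb P_\omega^n$. Let $Q_{S,U}$ be the conditional law of $\mathcal D$ given $(S,U)$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$, Jensen's and Hölder's inequalities, and (5) give

$$\mathbb E\,\mathrm{KL}(Q_{S,U}\,\|\,\mathbb P_0^n)\le\log\mathbb E\big[(e\ell)^{\epsilon_0H}m^{\epsilon_0\operatorname{ov}/64}\big]\le\epsilon_0\big(k\log(2e)+K\big)\le\frac k8.\tag{7}$$

**Step 5: regret.** Define $\zeta(z)=v^\top(z_++z_--2z)/D\in[-1,1]$. Under the cost vector $tS_bv$, the decision $z$ has excess cost $\frac{tD}2(1-S_b\zeta(z))$. Let $\zeta_b=\zeta(\hat\pi(b,U_b))$, which is a function of $(\mathcal D,U)$. For a randomized algorithm, condition on its random seed.

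The contexts $\{b\}\times L_b$ have total mass $q/k$. Given $\omega$, the point $U_b$ is uniform on $L_b$ and independent of $\mathcal D$. So the regret averaged over $\omega$ is at least

$$\frac{Dqt}{2k}\Big(k-\mathbb E\sum_bS_b\zeta_b\Big).\tag{8}$$

Consider the reference law under which $S$, $U$ and $\mathcal D\sim\mathbb P_0^n$ are independent. Under it, $\exp(\frac12\sum_bS_b\zeta_b)$ has mean at most $\cosh(1/2)^k\le e^{k/8}$. The left side of (7) is the divergence of the true law of $(S,U,\mathcal D)$ from this reference law. The variational inequality $\mathbb E_QF\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^F$ therefore yields

$$\tfrac12\,\mathbb E\sum_bS_b\zeta_b\le\frac k8+\frac k8.$$

Hence (8) is at least $Dqt/4$, which proves (i).

For (ii), note that every policy $\pi_{f_\omega}$ chooses $z_-$ at every auxiliary context. Costs observed there shift all IERM objective values equally. The law of IERM's output is thus unchanged if $\phi_\omega$ is replaced by $1/2$ at those contexts when the data are drawn. After this replacement the last term of (6) is absent, and Steps 4 and 5 go through without (b). ∎

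*Proof of Theorem 5.* If $\kappa=\infty$, replace it by $n$, which changes neither claimed rate. Put

$$\eta=\nu/n,\qquad k=\lfloor\nu/66\rfloor,\qquad m=\lfloor\kappa/16\rfloor,\qquad\tau=\sqrt{\kappa\eta\log(e\kappa)}.$$

Then $k\ge\nu/132$ and $m\ge\max\{2,\kappa/32\}$. So condition (b) holds whenever $t\le c\tau$ with $c$ small enough. Proposition 1 gives the lower bound $Dt^{1+\alpha}/8$, and it remains to choose $t$ and $\ell$.

For part 1, take $\ell=1$ and $t=c\min\{\tau,\eta^{1/(2+\alpha)}\}$ with $c\le1/2$. Then $nqt^2\le c^2\nu$, so (a) holds for small $c$.

For part 2, suppose first that $\tau\le\eta^{1/(2+\alpha)}$. Then $R_\kappa\le R_0\le R_{\log}$ and part 1 suffices.

Otherwise $\kappa^2\ge\kappa\log(e\kappa)>\eta^{-\alpha/(2+\alpha)}$, so $\kappa\ge\eta^{-a}$ with $a=\alpha/(4+2\alpha)>0$. Take

$$t=c\min\big\{\tau,\ (\eta\log(e/\eta))^{1/(2+\alpha)}\big\},\qquad c\le1/2.$$

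Since $\eta\log(e/\eta)\le\min\{1,2\sqrt\eta\}$, we have $t\le1/2$ and $t^{-\alpha}\ge\eta^{-a}$. Let $\ell$ be the largest number not exceeding $\min\{m,t^{-\alpha}\}$ that is 1 or a prime. Bertrand's postulate gives $\ell\ge\eta^{-a}/64$. Therefore

$$\log(e/\eta)\le1+a^{-1}\log(64\ell)\le C(\alpha)\log(e\ell),$$

with $C(\alpha)$ independent of $c$. As $nqt^2\le c^2\nu\log(e/\eta)$, condition (a) holds once $c=c(\alpha)$ is small enough. ∎

*Proof of Theorem 6.* Apply Proposition 1(ii) with $k=\lfloor\nu/66\rfloor$, $m=2$, $\ell=1$ and $t=c(\nu/n)^{1/(2+\alpha)}$. The bound for ETO is Theorem 3 with $\kappa=32$. ∎

## Appendix B. Verifying Assumption 3 (Recovery) for Analytic Models

*Proof of Theorem 7.* The set $\{(\theta,x,\beta,t):\theta\in\Theta,\ \beta^\top f_\theta(x)\le t\}$ is definable in the real field expanded by restricted analytic functions. This structure is o-minimal (van den Dries 1986). Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski 1992). Hence $\nu<\infty$.

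For recovery, write $\vartheta=(\theta,\theta')$ and $H_\vartheta=f_\theta-f_{\theta'}$. By compactness, $(\vartheta,x)\mapsto H_\vartheta(x)$ has a bounded holomorphic extension to a complex neighborhood of $\Theta^2\times\mathcal X$. So for each $\varphi\in L_1(\mathbb P_X;\mathbb R^d)$, the function

$$g_\varphi(\vartheta)=\mathbb E\big[\varphi(X)^\top H_\vartheta(X)\big]$$

is analytic near $\Theta^2$.

Fix $\vartheta_0\in\Theta^2$. The ring of germs of real-analytic functions at $\vartheta_0$ is Noetherian. The ideal generated by all the germs $g_\varphi$ is therefore generated by finitely many of them, say $g_{\varphi_1},\dots,g_{\varphi_r}$. It follows that $L_1$ is the union over $j\ge1$ of the sets

$$\mathcal E_j=\Big\{\varphi:\ |g_\varphi(\vartheta)|\le j\sum_{i=1}^r|g_{\varphi_i}(\vartheta)|\ \text{ for all }\vartheta\in\Theta^2\text{ with }\|\vartheta-\vartheta_0\|<1/j\Big\}.$$

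Each $\mathcal E_j$ is closed, convex and symmetric. By Baire's theorem, one of them contains a ball about the origin. Take the supremum over this ball and use $L_1$–$L_\infty$ duality. This gives a finite $M>0$ such that, for $\vartheta\in\Theta^2$ near $\vartheta_0$,

$$\|H_\vartheta\|_\infty\le M\sum_{i=1}^r|g_{\varphi_i}(\vartheta)|,$$

where $\|\cdot\|_\infty$ is the essential supremum under $\mathbb P_X$.

Choose bounded functions $\varphi_i'$ with $\sum_i\|\varphi_i-\varphi_i'\|_{L_1}\le1/(2M)$. Then

$$\|H_\vartheta\|_\infty\le M\sum_{i=1}^r\|\varphi_i'\|_2\,\|H_\vartheta\|_2+\tfrac12\|H_\vartheta\|_\infty.$$

So $\|H_\vartheta\|_\infty$ is at most a constant times $\|H_\vartheta\|_2$ near $\vartheta_0$. Finitely many such neighborhoods cover $\Theta^2$, which gives one finite $\kappa$ for all $f^*\in\mathcal F$. The regret bound follows from Theorem 3. ∎
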